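# On the Representer Theorem for Spectral Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the representer theorem of Argyriou, Micchelli and Pontil for learning a matrix with an orthogonally invariant norm. The theorem says that every primal solution shares an ordered singular value decomposition with the matrix formed from any dual solution, and it relates their singular values. The original proof rests on the equality case of von Neumann's trace inequality. We instead take a singular value decomposition of the *sum* of the two matrices and check, by sign changes and exchanges of rows and columns, that it decomposes both. The existence of the singular value decomposition is the only matrix theorem used. The linear representer theorem for admissible norms, its converse, and the trace inequality itself each take a few more lines.

**Keywords:** matrix learning, minimal norm interpolation, orthogonally invariant norms, representer theorem, singular value decomposition

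## 1. Introduction

This paper concerns the estimation of a real $d\times n$ matrix from linear data by solving

$$\min\{E(I(W),y)+\gamma\|W\| : W\in M_{d,n}\}. \tag{1}$$

Here $I:M_{d,n}\to\mathbb R^m$ is linear, $y\in\mathbb R^m$ holds the observations, $E$ is a real-valued loss and $\gamma>0$. The norm is *orthogonally invariant* (an OI-norm), that is, $\|PWQ\|=\|W\|$ for all orthogonal $P$ and $Q$. The trace norm, used in multi-task learning and collaborative filtering, is the leading example.

Argyriou, Micchelli and Pontil (2010), henceforth AMP, describe the solutions of (1) through a dual problem in $m$ variables. Their main result, Theorem 12 of that paper, is restated as Theorem 4 below. Its proof has a convex part, which uses a formula for the directional derivative of a maximum and a separation lemma. It also has a matrix part, which quotes von Neumann's trace inequality together with its equality case. The difficulty lies in that equality case. When singular values are repeated, singular vectors are not unique, and one must find a choice that suits two matrices at once.

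Our purpose is to remove this difficulty. If $W$ maximizes $\langle X,\cdot\rangle$ among the matrices $PWQ$, then it is the *only* maximizer of $\langle X+W,\cdot\rangle$ among them. Once $X+W$ has been diagonalized, this uniqueness forces $W$ to be diagonal, nonnegative and ordered, and the same holds for $X$. Repeated singular values, zero singular values, rectangular matrices and nonsmooth norms need no separate treatment.

Section 2 fixes notation and passes from regularization to interpolation. Section 3 proves the duality relation. Section 4 contains the new argument, the main theorem, its refinement for admissible norms and a comparison with earlier proofs. The appendix derives the trace inequality as a by-product.

## 2. Background

We keep the notation of AMP, so that statements are easy to compare.

### 2.1 Notation

Let $\mathbb N_k=\{1,\dots,k\}$. The symbols $M_{d,n}$, $O_d$ and $\mathbf S^n_+$ stand for the real $d\times n$ matrices, the orthogonal $d\times d$ matrices and the symmetric positive semidefinite $n\times n$ matrices. Vectors carry the usual inner product, and matrices the inner product $\langle X,W\rangle=\operatorname{tr}(X^\top W)$. In both cases $\|\cdot\|_2$ is the induced norm. The operator $I$ has range $\mathcal R(I)$ and adjoint $I^*$.

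The *dual norm* and the *peak set* of a norm are

$$\|X\|_D=\max\{\langle X,W\rangle:\|W\|\le1\},\qquad \mathscr D\|X\|=\{W:\|W\|=1,\ \langle X,W\rangle=\|X\|_D\}.$$

For a vector norm $f$ we write $f_D(x)$ and $\mathscr Df(x)$.

### 2.2 From Regularization to Interpolation

For $y\in\mathcal R(I)\setminus\{0\}$, the *primal problem* is

$$\phi:=\min\{\|W\|:W\in M_{d,n},\ I(W)=y\}. \tag{2}$$

As AMP observe, it suffices to study this problem.

**Lemma 1** *A nonzero solution $\hat W$ of (1) solves (2) with $y$ replaced by $I(\hat W)$, and $I(\hat W)\neq0$.*

**Proof** A matrix with the same image under $I$ has the same loss, so its norm is at least $\|\hat W\|$. In particular, it cannot be the zero matrix. ■

## 3. Duality for Minimal Norm Interpolation

In this section the norm is arbitrary. The *dual problem* is

$$\theta:=\min\{\|I^*(c)\|_D: c\in\mathcal R(I),\ \langle c,y\rangle=1\}. \tag{3}$$

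Since $I^*$ is injective on $\mathcal R(I)$, each of (2) and (3) minimizes a norm over a nonempty affine set that misses the origin. Both minima are therefore attained and positive.

**Theorem 2** *We have $\phi\theta=1$. If $W$ and $c$ are feasible for (2) and (3), then both are optimal if and only if $\theta W\in\mathscr D\|I^*(c)\|$.*

This is the classical duality recorded in Theorem 2 of AMP. We prove it by the standard nearest point argument.

**Proof** For feasible $W$ and $c$,

$$1=\langle c,y\rangle=\langle I^*(c),W\rangle\le\|I^*(c)\|_D\,\|W\|, \tag{4}$$

so $\phi\theta\ge1$.

Let $z$ be a point of the compact convex set $K=\{I(A):\|A\|\le1/\theta\}$ nearest to $y$, and put $b=y-z\in\mathcal R(I)$. For $z'\in K$ and $0<t\le1$ we have $\|b-t(z'-z)\|_2^2\ge\|b\|_2^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $\langle b,z'\rangle\le\langle b,z\rangle$. Hence

$$\langle b,z\rangle=\max_{z'\in K}\langle b,z'\rangle=\frac{\|I^*(b)\|_D}{\theta}\ge\langle b,y\rangle .$$

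The last inequality is trivial if $\langle b,y\rangle\le0$, and otherwise holds because $b/\langle b,y\rangle$ is feasible for (3). Thus $\|b\|_2^2=\langle b,y-z\rangle\le0$. So $y\in K$, which means $\phi\le1/\theta$.

By the equalities in (4), the condition $\theta W\in\mathscr D\|I^*(c)\|$ says exactly that $\|W\|=1/\theta=\phi$ and $\|I^*(c)\|_D=\theta$. ■

## 4. The Representer Theorem for Orthogonally Invariant Norms

We now bring in the invariance of the norm. We treat all OI-norms first and the admissible ones afterwards.

### 4.1 Notation

Put $r=\min\{d,n\}$. For $a\in\mathbb R^r$, let $\operatorname{Diag}(a)\in M_{d,n}$ have diagonal $a$ and zeros elsewhere. Every $W\in M_{d,n}$ has a *singular value decomposition* (SVD)

$$W=U\,\Sigma(W)\,V^\top,\qquad U\in O_d,\quad V\in O_n,\quad \Sigma(W)=\operatorname{Diag}(\sigma(W)),$$

in which $\sigma_1(W)\ge\dots\ge\sigma_r(W)\ge0$ are determined by $W$.

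A *symmetric gauge function* (SG-function) is a norm on $\mathbb R^r$ that is unchanged by permutations and sign changes of the coordinates. Given an OI-norm, set $f(a)=\|\operatorname{Diag}(a)\|$. Signed permutation matrices are orthogonal, so $f$ is an SG-function, and $\|W\|=f(\sigma(W))$. It is the only SG-function with this property, because an SG-function is determined by its values on nonnegative nonincreasing vectors. We call it the SG-function *corresponding* to the norm.

### 4.2 General Orthogonally Invariant Norms

The following lemma carries the whole matrix part of the proof.

**Lemma 3** *Let $X,W\in M_{d,n}$ satisfy*

$$\langle X,PWQ\rangle\le\langle X,W\rangle\qquad\text{for all }P\in O_d,\ Q\in O_n. \tag{5}$$

*If $X+W=U\,\Sigma(X+W)\,V^\top$ is any SVD of the sum, then $W=U\,\Sigma(W)\,V^\top$ and $X=U\,\Sigma(X)\,V^\top$.*

**Proof** Replacing $X,W$ by $U^\top XV,\ U^\top WV$ preserves (5). So we may assume that $Z:=X+W=\operatorname{Diag}(z)$ with $z_1\ge\dots\ge z_r\ge0$, and we must show that $W=\Sigma(W)$ and $X=\Sigma(X)$.

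Let $W'=PWQ$ with $P,Q$ orthogonal. By (5), and because $\|W'\|_2=\|W\|_2$,

$$\langle Z,W-W'\rangle\ \ge\ \langle W,W-W'\rangle=\tfrac12\|W-W'\|_2^2 . \tag{6}$$

Thus *an operation $W\mapsto PWQ$ that does not decrease $\langle Z,W\rangle=\sum_{i}z_iW_{ii}$ must leave $W$ unchanged.* We apply this three times.

1. For $i\in\mathbb N_r$, negating row $i$ and then column $i$ preserves the diagonal. So the off-diagonal entries of that row and column vanish. Every entry has its row or column index in $\mathbb N_r$, hence $W=\operatorname{Diag}(w)$ for some $w$.
2. If $w_i<0$, negating row $i$ changes $W$ and adds $-2z_iw_i\ge0$ to the sum. Hence all $w_i\ge0$.
3. If $i<j$ and $w_i<w_j$, exchanging rows $i,j$ and columns $i,j$ changes $W$ and adds $(z_i-z_j)(w_j-w_i)\ge0$ to the sum. Hence $w$ is nonincreasing.

Therefore $W=\Sigma(W)$. Condition (5) is symmetric in $X$ and $W$, since $\langle W,PXQ\rangle=\langle X,P^\top WQ^\top\rangle$. So $X=\Sigma(X)$ as well. ■

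We can now prove the main theorem. All but its last sentence is Theorem 12 of AMP.

**Theorem 4** *Let $\|\cdot\|$ be an OI-norm with corresponding SG-function $f$. Let $\hat W$ be any solution of (2) and $\hat c$ any solution of (3). Then there are $U\in O_d$ and $V\in O_n$ such that*

$$\hat W=U\,\Sigma(\hat W)\,V^\top,\qquad I^*(\hat c)=U\,\Sigma(I^*(\hat c))\,V^\top, \tag{7}$$

*and*

$$\sigma(\hat W)\in\frac1{\|I^*(\hat c)\|_D}\,\mathscr Df\big(\sigma(I^*(\hat c))\big). \tag{8}$$

*The factors $U,V$ of every SVD of $\hat W+I^*(\hat c)$ satisfy (7).*

**Proof** Put $X=I^*(\hat c)$, so that $\|X\|_D=\theta$. By (4) and Theorem 2, $\langle X,\hat W\rangle=1=\theta\|\hat W\|$. Hence

$$\langle X,A\rangle\le\theta\|A\|\quad\text{for all }A\in M_{d,n},\quad\text{with equality at }A=\hat W. \tag{9}$$

The choice $A=P\hat WQ$ gives (5) for $X$ and $\hat W$. Lemma 3 then gives (7) and the last assertion.

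The choice $A=U\operatorname{Diag}(a)V^\top$ gives $\langle\sigma(X),a\rangle\le\theta f(a)$ for all $a\in\mathbb R^r$. Equality holds at $a=\theta\sigma(\hat W)$, where $f(a)=1$. So $f_D(\sigma(X))=\theta$ and $\theta\sigma(\hat W)\in\mathscr Df(\sigma(X))$, which is (8). ■

An arbitrary SVD of $I^*(\hat c)$ alone would not do. Take the trace norm $\sum_i\sigma_i(W)$ on $M_{2,2}$, with $I(W)=\operatorname{tr}W$ and $y=1$. Then $I^*(\hat c)$ is the identity, which is already diagonal. The matrix with all entries $\frac12$ solves (2), but is not diagonal. Thus the SVD in Lemma 8 and Corollary 19 of AMP must be understood as suitably chosen, and Theorem 4 says how to choose it.

### 4.3 Admissible Norms

AMP sharpen their theorem for the following class of norms, and prove a converse (their Theorems 16 and 17). We recover both results.

**Definition 5** *For $a\in\mathbb R^r$, let $a^k$ be $a$ with its $k$-th coordinate set to zero. A norm $g$ on $\mathbb R^r$ is* admissible *if $g(a^k)<g(a)$ whenever $a_k\ne0$. A norm on $M_{d,n}$ is an* admissible OI-norm *if it has the form $g(\sigma(\cdot))$ with $g$ admissible.*

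**Theorem 6** *For an admissible OI-norm, let $\hat W$ solve (2) and $\hat c$ solve (3). Then*

$$\hat W=I^*(\hat c)\,R \tag{10}$$

*for some $R\in\mathbf S^n_+$ that has an orthonormal eigenbasis of right singular vectors of $I^*(\hat c)$.*

**Proof** Let $X=I^*(\hat c)$, $x=\sigma(X)$, $w=\sigma(\hat W)$ and $k=\operatorname{rank}\hat W\geq 1$. Take $U,V$ as in (7), with columns $u_i,v_i$. The matrix $A=U\operatorname{Diag}(w^k)V^\top$ has $\sigma(A)=w^k$, so $\|A\|<\|\hat W\|=1/\theta$. By (9),

$$1-x_kw_k=\langle X,A\rangle\le\theta\|A\|<1 .$$

Hence $x_1\ge\dots\ge x_k>0$. Since $Xv_i=x_iu_i$, the matrix $R=\sum_{i\in\mathbb N_k}(w_i/x_i)\,v_iv_i^\top$ satisfies (10). It is positive semidefinite, and the columns of $V$ form an eigenbasis for it. ■

**Theorem 7** *Let $\|\cdot\|$ be an OI-norm. Suppose that for every $I$, every $y\in\mathcal R(I)\setminus\{0\}$ and all solutions $\hat W$ of (2) and $\hat c$ of (3), equation (10) holds with some $R\in M_{n,n}$. Then the norm is admissible.*

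**Proof** Suppose that the corresponding SG-function has $f(a^k)\ge f(a)$ for some $a$ with $a_k\neq0$. Let $W=\operatorname{Diag}(a)$, and let $\Pi$ be the diagonal matrix that erases row $k$. Then $\|\Pi W\|\ge\|W\|>0$. For every $A$, the matrix $\Pi A$ is the average of $A$ and of $A$ with row $k$ negated, so $\|\Pi A\|\le\|A\|$.

Choose $Y$ with $\|Y\|_D=1$ and $\langle Y,\Pi W\rangle=\|\Pi W\|$. (Apply Theorem 2 to the identity operator with data $\Pi W$, and normalize a dual solution.) Now take $m=1$, $I(A)=\langle Y,\Pi A\rangle$ and $y=I(W)=\|\Pi W\|$. Every feasible $A$ satisfies

$$\|A\|\ge\|\Pi A\|\ge I(A)=y\ge\|W\|,$$

so $W$ solves (2). But row $k$ of $I^*(\hat c)R=\hat c\,\Pi YR$ is zero, while row $k$ of $W$ is not. This contradicts (10). ■

The Schatten $p$-norms, for which $f$ is the $\ell_p$ norm, illustrate Theorem 4.

**Corollary 8** *For the Schatten $p$-norm, let $\hat W$ solve (2), let $\hat c$ solve (3), and put $w=\sigma(\hat W)$ and $x=\sigma(I^*(\hat c))$.*

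1. *If $1<p<\infty$ and $\frac1p+\frac1q=1$, then $w_i=x_i^{q-1}/\|x\|_q^q$.*
2. *If $p=1$, then $\sum_iw_i=1/x_1$, and $w_i=0$ whenever $x_i<x_1$.*
3. *If $p=\infty$, then $w_i\le1/\|x\|_1$, with equality whenever $x_i>0$.*

**Proof** Let $q$ be conjugate to $p$. The proof of Theorem 4 gives $\theta=\|x\|_q$ and $\langle x,w\rangle=1=\|x\|_q\|w\|_p$. The three statements are the equality conditions in Hölder's inequality. ■

### 4.4 Related Work

The representer theorems above are due to AMP. The duality of Section 3 is classical and is usually obtained from the Hahn–Banach theorem (Luenberger, 1969; see also Unser, 2021). The description of the peak sets, or subdifferentials, of OI-norms goes back to Ziętak (1988), Watson (1992) and Lewis (1995). Recent treatments still take the trace inequality as an input or as an axiom (Gowda, 2019; Bùi et al., 2025; Noferini and Poloni, 2026, Lemma 2.18). A comparison of complete proofs must therefore count the proof of that inequality *and* of its equality case.

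There are two usual routes. The first proves the inequality by doubly stochastic matrices or by convexity (Mirsky, 1975; Grigorieff, 1991; Léka, 2017). Common singular vectors must then be extracted from a further analysis of equality; see Theobald (1975) for symmetric matrices and Carlsson (2021) for singular values. The second route is variational (von Neumann, 1937; Lewis and Sendov, 2005). It differentiates along the orthogonal groups to show that $X^\top W$ and $WX^\top$ are symmetric, applies a simultaneous diagonalization theorem, and finishes by rearrangement.

Lemma 3 starts from the same extremal condition as the second route, and its steps 2 and 3 are the familiar exchange argument for rearrangements (Hardy et al., 1952). The differentiation and the simultaneous diagonalization theorem are replaced by the single line (6) and a sign change. There is no induction, no limit and no splitting into singular subspaces.

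The ingredients have precedents. Parametrizing a point and a subgradient by their sum is the device of Minty (1962) and Moreau (1965). The closest work in spirit is that of Drusvyatskiy and Paquette (2018), who use this device to simplify the calculus of spectral functions. They quote the trace inequality and its equality case, however (Theorem 3.1 of their preprint). Gowda (2019) relates equality in the trace inequality to additivity of the spectrum. Using reflections to show that an equivariant map preserves diagonal form is standard for isotropic tensor functions (Gurtin, 1981).

The statement of Lemma 3 can also be deduced from the classical equality case. Our contribution is its direct proof, which we have not seen elsewhere.

## 5. Conclusion

The representer theorem for OI-norms follows from one nearest point and one SVD. The nearest point gives $\phi\theta=1$, and the SVD of $\hat W+I^*(\hat c)$ supplies the common singular vectors. The argument covers every OI-norm and every pair of primal and dual solutions.

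## Appendix A.

The trace inequality was not used above. We show here that it follows from Lemma 3, together with its equality case.

**Corollary 9 (von Neumann)** *For $X,Y\in M_{d,n}$ we have $\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle$. Equality holds if and only if $X=U\Sigma(X)V^\top$ and $Y=U\Sigma(Y)V^\top$ for some $U\in O_d$ and $V\in O_n$.*

**Proof** Let $W$ maximize $\langle X,\cdot\rangle$ on the compact set $\{PYQ:P\in O_d,\ Q\in O_n\}$. Then (5) holds and $\sigma(W)=\sigma(Y)$. Lemma 3 gives

$$\langle X,Y\rangle\le\langle X,W\rangle=\langle\sigma(X),\sigma(Y)\rangle.$$

If equality holds, we may take $W=Y$, and Lemma 3 supplies $U$ and $V$. The converse is immediate. ■

## References

A. Argyriou, C. A. Micchelli, and M. Pontil. On spectral learning. *Journal of Machine Learning Research*, 11:935–953, 2010.

H. T. Bùi, M. N. Bùi, and C. Clason. Convex analysis in spectral decomposition systems. arXiv:2503.14981, 2025.

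M. Carlsson. von Neumann's trace inequality for Hilbert–Schmidt operators. *Expositiones Mathematicae*, 39:149–157, 2021.

D. Drusvyatskiy and C. Paquette. Variational analysis of spectral functions simplified. *Journal of Convex Analysis*, 25(1):119–134, 2018. Preprint arXiv:1506.05170.

M. S. Gowda. Optimizing certain combinations of spectral and linear/distance functions over spectral sets. arXiv:1902.06640, 2019.

R. D. Grigorieff. A note on von Neumann's trace inequality. *Mathematische Nachrichten*, 151:327–328, 1991.

M. E. Gurtin. *An Introduction to Continuum Mechanics*. Academic Press, 1981.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

Z. Léka. Some singular value inequalities via convexity. arXiv:1710.03995, 2017.

A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 2:173–183, 1995.

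A. S. Lewis and H. S. Sendov. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Analysis*, 13:213–241, 2005.

D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

L. Mirsky. A trace inequality of John von Neumann. *Monatshefte für Mathematik*, 79:303–306, 1975.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

C. M. Theobald. An inequality for the trace of the product of two symmetric matrices. *Mathematical Proceedings of the Cambridge Philosophical Society*, 77:265–267, 1975.

M. Unser. A unifying representer theorem for inverse problems and machine learning. *Foundations of Computational Mathematics*, 21:941–960, 2021.

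J. von Neumann. Some matrix-inequalities and metrization of matric-space. *Tomsk University Review*, 1:286–300, 1937.

G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications*, 170:33–45, 1992.

K. Ziętak. On the characterization of the extremal points of the unit sphere of matrices. *Linear Algebra and its Applications*, 106:57–75, 1988.
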